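\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{definition*}{Definition}
\def\x{{\boldsymbol{x}}}
\def\E{{\mathbb{E}}}

\begin{document}

\title{A Short Proof of the Regret Bounds for\\ Online Video Popularity Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Xu, van der Schaar, Liu and Li on forecasting the popularity of videos, which bounds the regret of their Adaptive-Partition algorithm under worst-case and best-case context arrivals. The proof bounds the regret inside one hypercube by the bias and variance of a sample mean, and then counts hypercubes. It needs no tail inequality, no exploration phase, no classification of actions and no bound on the depth of the partition. Both regret bounds follow from one calculation, for the unchanged algorithm, with an explicit constant and without logarithmic factors. The calculation also extends the worst-case bound to every arrival sequence and shows that a smaller splitting parameter improves both exponents.
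\end{abstract}

\section{Introduction}
A video shared on a social network may reach a large audience within days. Advertisers and service providers would like to know early which videos will do so, and the way a video has spread so far (its \textit{context}) is useful evidence. Xu, van der Schaar, Liu and Li~\cite{Xu} cast this task as an online learning problem. The core of their forecaster is the Adaptive-Partition algorithm, which divides the context space into hypercubes, follows the empirically best action in each of them, and splits a hypercube once it has been used often enough.

Their main result~\cite[Theorem 2]{Xu} states that the regret of this algorithm is sublinear in the number $K$ of videos, with explicit exponents for two arrival processes. The algorithm is simple, but its analysis follows a pattern designed for bandit problems. Time is divided into virtual exploration and exploitation steps, and actions into suboptimal and near-optimal ones. Four lemmas control the depth of the partition and three kinds of regret, which are then summed and balanced separately for each arrival process.

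In this paper, we show that these divisions can be dropped. The forecaster observes the reward of \textit{every} action, and its partition depends on the contexts alone. Once the contexts are fixed, each reward estimate is therefore an ordinary average of a fixed set of independent variables, and its variance is all that we need. Our contributions are the following.
\begin{itemize}
\item We prove both parts of~\cite[Theorem 2]{Xu} from one elementary lemma and a count of hypercubes. No result from the learning literature is invoked.
\item We obtain the bounds exactly as stated. The argument printed in~\cite{Xu} equates the exponent of a term $O(K^{d/(d+p)+z}\log K)$ with the claimed exponent, which leaves a logarithmic factor. No such term arises here.
\item At no extra cost, the proof covers all arrival sequences and a whole range of splitting parameters, the smallest of which gives better exponents than those in~\cite{Xu}.
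\end{itemize}
Section II compares the proof with earlier ones, and Section III sets up the model. Section IV recalls the algorithm and states the theorem. Section V concludes, and the Appendix contains the entire proof.

\section{Related Works}
We first discuss earlier regret analyses and then the origins of the two ingredients of our proof.

\subsection{Regret Analysis for Adaptive Partitions}
The closest work is~\cite{Xu}, to which the model, the algorithm and the two target bounds are due. We refer throughout to its arXiv version, which contains the only proof of these bounds that we have seen. The hypercube scheme and the two arrival processes also appear in the work of Tekin and van der Schaar on cooperative contextual bandits~\cite{Tekin1},~\cite{Tekin2}, where exploration phases are an actual part of the algorithm.

Slivkins~\cite{Slivkins} gives a compact analysis of a different adaptive algorithm, contextual zooming, under bandit feedback. It uses the Azuma--Hoeffding inequality and a union bound to restrict attention to runs in which all estimates are accurate. Our proof omits this step as well: it works in expectation and never asks whether an estimate is accurate. Table~\ref{comparison} summarizes the differences.

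\begin{table*}[t]
\centering
\caption{Ingredients of regret analyses for adaptive partitions.}\label{comparison}
\begin{tabular}{|l|c|c|c|}
\hline
 & Xu et al.~\cite{Xu} & Slivkins~\cite{Slivkins} & This paper\\
\hline
Algorithm & Adaptive-Partition & Contextual zooming (bandit) & Adaptive-Partition\\
\hline
Probabilistic tool & Chernoff--Hoeffding, union bound & Azuma--Hoeffding, union bound & Variance of a mean\\
\hline
Good and bad events & Yes & Yes & No\\
\hline
Exploration schedule & Yes (virtual) & No & No\\
\hline
Arrivals covered & Two processes, treated separately & All & All\\
\hline
Logarithmic factor & Left by the proof & In the bound & None\\
\hline
\end{tabular}
\end{table*}

\subsection{Partitioning Estimates and Cell Counting}
Neither ingredient is new by itself. Bounding the loss of a greedy decision by the error of the underlying estimates is the classical plug-in inequality~\cite[Ch.~2]{Devroye}. Splitting that error into bias and variance is the standard treatment of partitioning estimates~\cite[Ch.~4]{Gyorfi}, which Kpotufe and Orabona~\cite{Kpotufe} study for data streams. Summing the regrets of local learners over cells of the context space is the approach of Hazan and Megiddo~\cite{Hazan}.

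We count coarse hypercubes by geometry and fine hypercubes by the samples that their parents consumed. This count occurs in the running-time discussion of~\cite[Sec.~4.2]{Slivkins}. Versions of it are used by Sinclair et al.~\cite[Sec.~8]{Sinclair} and by Maran and Szepesv\'ari~\cite[Lemma C.3]{Maran}. What we add is the observation that these two ingredients replace the whole analysis in~\cite{Xu}. Both are proved below.

\section{System Model}
\subsection{Contexts and Actions}
Videos $k=1,\dots,K$ are processed one after another. Each ends its lifetime with a popularity status $s^k$ in a finite set $\mathcal{S}$. As in~\cite[Theorem 2]{Xu}, we study the decision at one age $n$ while the policies at all other ages are held fixed, and we omit $n$ from most of the notation. The forecaster sees the context $\x^k\in[0,1]^d$ and takes an action $a^k\in\mathcal{S}\cup\{\textrm{Wait}\}$. We write $J=|\mathcal{S}|+1$ for the number of actions.

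\subsection{Prediction Reward}
Forecasting $a\in\mathcal{S}$ earns $r^k(a)=U(a,s^k,n)$, where the given function $U$ weighs accuracy against delay. The reward $r^k(\textrm{Wait})$ is that of the first forecast issued by the policies at later ages. Since $U$ takes finitely many values, we may rescale it so that all rewards lie in $[0,1]$. Forecasts do not influence how a video spreads, so $r^k(a)$ becomes known for every $a$ when video $k$ is completed.

The contexts may be deterministic or random. Given the context sequence, the reward vectors $r^1,\dots,r^K$ are independent, and $r^k(a)$ has mean $\mu(\x^k|a)$ for an unknown function $\mu$. This is the sampling model implicit in the Chernoff--Hoeffding step of~\cite{Xu}; Remark 2 in the Appendix relaxes it. The rewards of different actions for the same video may be dependent.

\section{Learning with Adaptive Partition}
In this section, we recall the performance measure and the algorithm of~\cite{Xu} and state the regret bounds.

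\subsection{Learning Regret}
The only regularity required of $\mu$ is the following condition from~\cite{Xu}, in which $\|\cdot\|$ is the Euclidean norm.

\begin{assumption*}(Lipschitz)
There are $L,\alpha>0$ such that $|\mu(\x|a)-\mu(\x'|a)|\le L\|\x-\x'\|^\alpha$ for all $a$, $\x$ and $\x'$.
\end{assumption*}

With $\mu^*(\x)=\max_a\mu(\x|a)$, the regret is
\begin{align}
R_n(K)&=\E\sum_{k=1}^K\big[\mu^*(\x^k)-r^k(a^k)\big]\nonumber\\
&=\E\sum_{k=1}^K\big[\mu^*(\x^k)-\mu(\x^k|a^k)\big].\label{regret}
\end{align}
The second equality holds because $a^k$ is determined by the contexts and the earlier rewards. We call the $k$th summand in~\eqref{regret} the \textit{loss} of video $k$. It lies in $[0,1]$.

\subsection{The Adaptive-Partition Algorithm and Its Regret}
For $l=0,1,\dots$, the dyadic grid of side $2^{-l}$ partitions $[0,1]^d$ into $2^{dl}$ hypercubes of \textit{level} $l$. Each is the disjoint union of its $2^d$ \textit{children} of level $l+1$. Algorithm~\ref{alg}, which has parameters $A,p>0$, maintains a partition of $[0,1]^d$ into \textit{active} hypercubes. We say that video $k$ is \textit{served} by the active hypercube that contains $\x^k$ when the video arrives.

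\begin{algorithm}
\caption{Adaptive-Partition~\cite{Xu}}\label{alg}
\begin{algorithmic}
\State Activate $[0,1]^d$. All counters $M_C$ and estimates $\bar r_{a,C}$ are $0$.
\For{$k=1,\dots,K$}
\State Let $C$ be the active hypercube containing $\x^k$, and let $l$ be its level.
\State Take $a^k\in\arg\max_a\bar r_{a,C}$, with a fixed rule for ties.
\State Observe $r^k$ and increase $M_C$ by one.
\State For every $a$, set $\bar r_{a,C}$ to the mean reward of $a$ over the videos served by $C$ so far.
\If{$M_C\ge A2^{pl}$}
\State Split $C$: deactivate it and activate its children.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Two arrival processes are singled out in~\cite{Xu}.

\begin{definition*}
Arrivals are \textbf{worst-case} if the contexts are spread uniformly over $[0,1]^d$ with minimum pairwise distance $K^{-1/d}$. They are \textbf{best-case} if all contexts lie in one hypercube of level $\lceil(\log_2K)/p\rceil+1$.
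\end{definition*}

The two items of the next theorem make up~\cite[Theorem 2]{Xu}.

\begin{theorem}\label{main}
Let $A>0$, $p\ge2\alpha$ and $K\ge1$. Put $D=d$ for arbitrary arrivals, or $D=0$ for best-case arrivals. Then
\begin{equation}\label{bound}
R_n(K)\le c\,K^{1-\frac{\alpha}{p+D}},
\end{equation}
where $c$ depends only on $A,p,d,L,\alpha$ and $J$. In particular:
\begin{itemize}
\item Worst-case arrivals and $p=\frac{3\alpha+\sqrt{9\alpha^2+8\alpha d}}{2}$ give
\[
R_n(K)=O\Big(K^{\frac{d+\alpha/2+\sqrt{9\alpha^2+8\alpha d}/2}{d+3\alpha/2+\sqrt{9\alpha^2+8\alpha d}/2}}\Big).
\]
\item Best-case arrivals and $p=3\alpha$ give $R_n(K)=O(K^{2/3})$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof, with the value of $c$, is in the Appendix.
\end{proof}

The square root in the first item comes from balancing the virtual exploration term in~\cite{Xu}. In~\eqref{bound} there is nothing left to balance, since the exponent increases with $p$. The single choice $p=2\alpha$ gives $O(K^{(d+\alpha)/(d+2\alpha)})$ for all arrivals and $O(\sqrt K)$ for best-case arrivals (defined with this $p$). For example, when $\alpha=1$ and $d=2$, the worst-case exponent drops from $5/6$ to $3/4$. For $\alpha=1$, Adaptive-Partition thus attains the exponent $(d+1)/(d+2)$ that is known for other algorithms in related models~\cite{Slivkins},~\cite{Hazan}.

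\section{Conclusions and Future Work}
We have derived the regret bounds for Adaptive-Partition from the variance of a sample mean and a count of hypercubes. Like the theorem that it reproves, our result concerns one age with the other policies fixed. When all ages are learned together, the mean reward of waiting drifts as the later policies improve. It would be interesting to find an equally short analysis for that setting.

\appendix
In this appendix, we prove Theorem~\ref{main}. We condition on the context sequence throughout. The splitting rule ignores rewards and actions, so the set of videos served by each hypercube is then deterministic. We first bound the regret inside one hypercube.

\begin{lemma}\label{cube}
If $p\ge2\alpha$, the videos served by a hypercube $C$ of level $l$ have total expected loss at most $c_1 2^{(p-\alpha)l}$, where $c_1=1+J(ALd^{\alpha/2}+\sqrt A)$.
\end{lemma}
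\begin{proof}
The first video served by $C$ loses at most $1$. Consider a later one, with context $\x$, that arrives when $C$ has served $m\ge1$ videos. Since $C$ has not been split, $m<A2^{pl}$.

Each estimate $\bar r_{a,C}$ is the average of $m$ independent variables in $[0,1]$, so its standard deviation is at most $1/(2\sqrt m)$. Since $C$ has diameter $\sqrt d\,2^{-l}$, the mean of $\bar r_{a,C}$ is within $Ld^{\alpha/2}2^{-\alpha l}$ of $\mu(\x|a)$. Hence the error $e_a=\bar r_{a,C}-\mu(\x|a)$ satisfies
\begin{equation}\label{error}
\E|e_a|\le Ld^{\alpha/2}2^{-\alpha l}+\frac1{2\sqrt m}.
\end{equation}
Let $a^*$ be optimal at $\x$ and let $\hat a$ be the chosen action. Because $\bar r_{\hat a,C}\ge\bar r_{a^*,C}$, the loss is
\[
\mu(\x|a^*)-\mu(\x|\hat a)\le e_{\hat a}-e_{a^*}\le\sum_a|e_a|.
\]
Take expectations and sum over $1\le m<A2^{pl}$, using $\sum_{1\le m<T}1/(2\sqrt m)\le\sqrt T$. The total expected loss is at most
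\[
1+J\big(ALd^{\alpha/2}\,2^{(p-\alpha)l}+\sqrt A\,2^{pl/2}\big),
\]
and the lemma follows from $0<p/2\le p-\alpha$.
\end{proof}

It remains to count the hypercubes.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $H_l$ be the number of hypercubes of level $l$ that serve at least one video, and let $u=K^{1/(p+D)}\ge1$.

If $2^l\le u$, then $H_l\le2^{Dl}$. For $D=d$, this is the number of all hypercubes of level $l$. For $D=0$, we have $l\le(\log_2K)/p$, so a single hypercube of level $l$ contains all the contexts.

If $2^l>u$, then $l\ge1$, and each hypercube counted by $H_l$ is one of the $2^d$ children of a hypercube that served at least $A2^{p(l-1)}$ videos. No video is served twice, so $H_l\le2^dK/(A2^{p(l-1)})$.

Lemma~\ref{cube} now gives
\[
\frac{R_n(K)}{c_1}\le\sum_{l:\,2^l\le u}2^{(p+D-\alpha)l}+\frac{2^{d+p}}{A}\sum_{l:\,2^l>u}K2^{-\alpha l}.
\]
Both sums are geometric. In each, the largest term is at most $u^{p+D-\alpha}=Ku^{-\alpha}$, and the terms decrease from it with ratio at most $2^{-\alpha}$, because $p+D-\alpha\ge\alpha$. Since $Ku^{-\alpha}=K^{1-\alpha/(p+D)}$, this proves~\eqref{bound} with
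\[
c=c_1\,\frac{1+2^{d+p}/A}{1-2^{-\alpha}}.
\]
Both listed values of $p$ are at least $3\alpha$. Substituting them into the exponent $(p+D-\alpha)/(p+D)$, with $D=d$ and $D=0$ respectively, gives the two items.
\end{proof}

The proof is complete. The following remarks show that it also covers two other readings of the setting in~\cite{Xu}.

{\it Remark 1 (inherited statistics)}: Algorithm~\ref{alg} follows the pseudocode of~\cite{Xu}, where a new hypercube starts empty. Suppose instead that $M_C$, and possibly $\bar r_{a,C}$, also include the contexts that fell in $C$ before its activation. In Lemma~\ref{cube} we still have $m<A2^{pl}$, and each estimate averages at least $m$ rewards with contexts in $C$, so~\eqref{error} holds. The split hypercubes of level $l-1$ are disjoint and each contains at least $A2^{p(l-1)}$ contexts, so the bounds on $H_l$ hold too.

{\it Remark 2 (adaptive arrivals)}: Suppose that contexts may depend on earlier rewards, and assume only that $r^k(a)$ has conditional mean $\mu(\x^k|a)$ given $\x^k$ and the past. Fix $C$ and $a$, and let $q$ be the probability that $C$ serves some video. Let $\xi_i$ be $r^k(a)-\mu(\x^k|a)$ if $k$ is the $i$th video served by $C$, and $0$ if there is no such video. Whether $k$ is that video is known before $r^k$ is drawn. Hence the $\xi_i$ are orthogonal and $\E\xi_i^2\le q/4$. They all vanish outside an event of probability $q$, so the Cauchy--Schwarz inequality gives $\E|\frac1m\sum_{i\le m}\xi_i|\le q/(2\sqrt m)$. The bias and the loss of the first video are also incurred only on that event, so Lemma~\ref{cube} holds with an extra factor $q$. These factors sum to $\E H_l$ over level $l$, and the bounds on $H_l$ hold on every sample path. Thus~\eqref{bound} is unchanged.

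\end{document}
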